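# A Short Proof of Consistency for Learning from Coarse Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The AIM and EM algorithms learn from incomplete data by optimizing profile likelihoods. The likelihood of AIM admits every coarsening mechanism, and that of EM admits those that coarsen at random. Jaeger (2022, Theorem 5) established consistency results for the two likelihoods by two separate arguments. We derive these results from a single chain of three inequalities, adapted from the classical theory of multinomial estimation. The proof uses the strong law of large numbers, the bound $\log x\le x-1$, and, for convergence of parameters, the Bolzano–Weierstrass theorem. The statements about likelihood values turn out to need no assumption on the parametric model. The statement about parameters is false as printed, because the parameter space is not required to be closed. We give a counterexample, and prove the statement under a necessary and sufficient condition that always holds for closed parameter spaces.

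**Keywords:** coarse data, coarsened at random, profile likelihood, consistency, expectation maximization

## 1. Introduction

### 1.1 Consistency from Coarse Observations

An observation is *coarse* if it reports a set containing the value of interest. Records with missing entries, binned measurements and ambiguous class labels are all of this kind. Their distribution depends on the parameter one wants to learn, and also on the mechanism that selects the reported set. Maximizing the likelihood over a class of admissible mechanisms leaves a *profile likelihood* for the parameter alone.

The EM algorithm (Dempster et al., 1977) corresponds to admitting the mechanisms under which data is *coarsened at random* (CAR; Heitjan and Rubin, 1991). The AIM algorithm (Jaeger, 2006) corresponds to admitting all mechanisms. The central statistical guarantee for these objectives is Theorem 5 of Jaeger (2022). It says that the true parameter asymptotically maximizes the AIM objective (part A), and also the EM objective if the data is CAR (part B.(i)). In the CAR case it further asserts that the maximizers converge to the true parameter under an identifiability condition (part B.(ii)).

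### 1.2 Earlier Proofs: a Brief Survey

Jaeger's proof of part A first represents the profile likelihood as a minimal Kullback–Leibler divergence over data completions. It then uses Dempster's (1967) description of the completions as a convex hull indexed by permutations, together with a continuity lemma. His proof of part B uses the characterization and essential uniqueness of the maxima of the face-value likelihood (Gill et al., 1997; Jaeger, 2005). It then constructs a subset of the parameter space that eventually contains the estimates, and argues by uniform convergence on that subset. We know of no other published proof of the theorem.

For data missing at random, consistency has also been studied by Takai and Kano (2013) and Golden et al. (2019) in parametric models, and by Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) in nonparametric ones. The last two papers compare candidate distributions after combining each of them with the *true* missingness mechanism. We use the same device for part B.

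Our main tool is older. On a finite sample space, the maximized likelihood of a correctly specified model lies between the likelihoods of the true and the empirical distribution. This approach to consistency goes back at least to Rao (1957); see also Rao (1973, Section 5e). Brøns and Keiding (1971) give a systematic account of consistency on finite spaces, and Greenshtein and Ritov (2026, inequality (6)) recently used the same two bounds for mixture models of nonresponse.

### 1.3 One Argument for All Coarsening Models

The contribution of this paper is to show that this classical comparison yields the entire theorem. The profile likelihood of the true parameter lies between the same two bounds, for any class of mechanisms that contains the true one. We apply this observation to three classes: all mechanisms, the CAR mechanisms, and the true mechanism alone. Data completions, the structure theory of CAR, and uniform convergence are not needed.

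Section 2 fixes notation. Section 3 states the theorem and explains the correction required in part B.(ii). Section 4, on which nothing else depends, connects the result to the quantity that AIM computes. All proofs are in Appendix A.

## 2. Profile Likelihoods for Coarse Data

Let $W$ be a finite set, and let $(P_\theta)_{\theta\in\Theta}$ be a family of distributions on $W$. For now, $\Theta$ is an arbitrary set. Observations take values in the set $\mathcal Y$ of nonempty subsets of $W$.

A *coarsening mechanism* is a stochastic matrix $\lambda=(\lambda_{w,U})_{w\in W,\,U\in\mathcal Y}$ with $\lambda_{w,U}=0$ for $w\notin U$. Its entry $\lambda_{w,U}$ is the probability that $w$ is reported as $U$. A parameter and a mechanism determine the distribution
$$Q_{\theta,\lambda}(U):=\sum_{w\in U}P_\theta(w)\lambda_{w,U}$$
on $\mathcal Y$. Let $\Lambda_{sat}$ be the set of all mechanisms. Let $\Lambda_{car}$ consist of those for which, for each $U$, the entries $\lambda_{w,U}$ with $w\in U$ have a common value $\lambda_U$. Thus
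$$Q_{\theta,\lambda}(U)=\lambda_U\,P_\theta(U)\qquad(\lambda\in\Lambda_{car}).\tag{1}$$

**Example 1** *For $W=\{0,1\}$, the observations $\{0\}$ and $\{1\}$ are exact, and the observation $W$ is a missing value. A mechanism is determined by the two missingness probabilities $\lambda_{0,W}$ and $\lambda_{1,W}$. It is CAR when they are equal.*

For a sample $\boldsymbol U_N=(U^{(1)},\dots,U^{(N)})$ and a nonempty class $\Lambda\subseteq\Lambda_{sat}$, the profile log-likelihood is
$$LL_\Lambda(\theta\mid\boldsymbol U_N):=\sup_{\lambda\in\Lambda}\sum_{i=1}^N\log Q_{\theta,\lambda}(U^{(i)}).$$
We write $LL_{sat}$ and $LL_{car}$ for the two classes above, and $m_N$ for the empirical distribution of the sample on $\mathcal Y$.

Logarithms are natural, with $\log0=-\infty$ and $0\log0=0$. The Kullback–Leibler divergence is $KL(p,q):=\sum_{x:\,p(x)>0}p(x)\log(p(x)/q(x))$, which may be $+\infty$.

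## 3. Consistency

Let $U^{(1)},U^{(2)},\dots$ be independent with distribution $m^*:=Q_{\theta^*,\lambda^*}$, where $\theta^*\in\Theta$ and $\lambda^*\in\Lambda_{sat}$. Put $S:=\{U: m^*(U)>0\}$. As in the original theorem, we consider any sequence of global maximizers, and presuppose their existence.

Jaeger imposes the following two assumptions throughout part B. We need them only in B.(ii).

**Assumption 1** The set $\Theta$ lies in some $\mathbb R^k$ and is bounded.

**Assumption 2** The map $\theta\mapsto P_\theta$ is continuous on $\Theta$.

**Theorem 1** *With probability one, the following statements hold.*

**A.** *Let $\lambda^*\in\Lambda\subseteq\Lambda_{sat}$, and let $\hat\theta_N$ be a maximizer of $LL_\Lambda(\cdot\mid\boldsymbol U_N)$ for each $N$. Then*
$$G_N:=\frac1N\Big(LL_\Lambda(\hat\theta_N\mid\boldsymbol U_N)-LL_\Lambda(\theta^*\mid\boldsymbol U_N)\Big)\longrightarrow0.\tag{2}$$
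*In particular, (2) holds for $\Lambda=\Lambda_{sat}$, whatever the true mechanism is.*

**B.** *Let $\lambda^*\in\Lambda_{car}$, and let $\hat\theta_N$ be a maximizer of $LL_{car}(\cdot\mid\boldsymbol U_N)$ for each $N$.*

**(i)** *Statement (2) holds for $\Lambda=\Lambda_{car}$. Moreover,*
$$P_{\hat\theta_N}(U)\longrightarrow P_{\theta^*}(U)\qquad(U\in S).\tag{3}$$

**(ii)** *Suppose that Assumptions 1 and 2 hold, and that $\theta^*$ is the only solution in $\Theta$ of*
$$P_\theta(U)=P_{\theta^*}(U)\qquad(U\in S).\tag{4}$$
*Then $\hat\theta_N\to\theta^*$ if and only if $(\hat\theta_N)$ has no accumulation point in $\mathbb R^k\setminus\Theta$. In particular, $\hat\theta_N\to\theta^*$ if $\Theta$ is closed.*

Parts A and B.(i) contain the corresponding parts of Jaeger's theorem. His part B.(ii) asserts $\hat\theta_N\to\theta^*$ with no condition on accumulation points. The next example shows that the condition cannot be dropped.

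**Example 2** *(Example 1 continued) Fix an irrational $a\in(0,1)$, and let*
$$\Theta=\big([0,1]\setminus\{a\}\big)\cup\{2\},\qquad P_\theta(1)=\begin{cases}\theta&\text{if }\theta\le1,\\ a&\text{if }\theta=2.\end{cases}$$
*Let $\theta^*=2$, and let $\lambda^*$ be the CAR mechanism under which no value is missing. The set $\Theta$ is bounded. The parameterization is continuous because $2$ is an isolated point, and $\theta^*$ is the only solution of (4).*

*Here $LL_{car}$ is the ordinary Bernoulli log-likelihood. The relative frequency of the observation $\{1\}$ is rational, so it belongs to $\Theta$ and is the unique maximizer. Hence $|\hat\theta_N-\theta^*|\ge1$ for all $N$. The estimates converge almost surely to $a\notin\Theta$.*

That a parameter must depend continuously on the distribution in order to inherit its consistency is a classical point (Rao, 1958). The step of the original proof that fails in Example 2 is the claim that Assumptions 1 and 2 imply compactness of
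$$\tilde\Theta=\{\theta\in\Theta: P_\theta(U)\ge\varepsilon\text{ for all }U\in S\},$$
for a certain $\varepsilon$ with $0<\varepsilon<\min_{U\in S}P_{\theta^*}(U)$. By (3), the estimates eventually lie in $\tilde\Theta$. Whenever this set is compact, all their accumulation points therefore lie in $\Theta$, and B.(ii) gives convergence. Thus Theorem 1 covers every model to which the original argument applies, including those in which $\Theta$ itself is not closed.

The proof also gives bounds at every sample size. For taking expectations, we let $\hat\theta_N$ be a function of the sample.

**Corollary 2** *In the setting of part A, $\;0\le\mathbb E\,G_N\le(|S|-1)/N$. In the setting of part B.(i),*
$$\mathbb E\sum_{U\in\mathcal Y}\lambda^*_U\Big(\sqrt{P_{\hat\theta_N}(U)}-\sqrt{P_{\theta^*}(U)}\Big)^2\le\frac{4(|S|-1)}N.$$

## 4. The AIM Objective

A *completion* is a stochastic matrix $c=(c_{U,w})_{U\in\mathcal Y,\,w\in W}$ with $c_{U,w}=0$ for $w\notin U$. Viewing distributions as row vectors, the completed data has distribution $P_c:=m_Nc$. Allowing different completions for repeated occurrences of the same $U$ gives the same distributions $P_c$, by averaging.

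AIM minimizes $KL(P_c,P_\theta)$ alternately in $c$ and $\theta$. The following representation shows that the parameters at its global minima are exactly the maximizers of $LL_{sat}$, to which Theorem 1.A applies. Here $H$ denotes entropy.

**Theorem 3 (Jaeger, 2006, 2022)** *For every $\theta\in\Theta$,*
$$\frac1N LL_{sat}(\theta\mid\boldsymbol U_N)=-H(m_N)-\min_c KL(P_c,P_\theta).\tag{5}$$

The original proof of consistency starts from (5), whereas ours does not use it. For completeness, the appendix includes a condensed form of Jaeger's argument for (5), phrased in terms of Bayes' rule.

## 5. Conclusion

Consistency of profile likelihood values for coarse data follows from two facts: there are finitely many possible observations, and the model contains their true distribution. The CAR assumption has one further role. It allows the mechanism to be fixed at its true value without changing the estimates, which turns convergence of likelihood values into convergence of the probabilities $P_{\hat\theta_N}(U)$. Like the original theorem, these results concern global maximizers. Whether a given run of AIM or EM finds one is a separate question.

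## Appendix A. Proofs

We begin with a standard inequality.

**Lemma 4** *For distributions $p,q$ on a finite set, $\;KL(p,q)\ge\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2$.*

**Proof** We may assume $KL(p,q)<\infty$. From $\log t\le t-1$,
$$KL(p,q)=-2\sum_{x:\,p(x)>0}p(x)\log\sqrt{\frac{q(x)}{p(x)}}\;\ge\;2-2\sum_x\sqrt{p(x)q(x)}=\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2.\qquad\blacksquare$$

**Proof of Theorem 1** With probability one, all observations lie in $S$, and $m_N\to m^*$ by the strong law of large numbers. Fix such a sequence of observations. Since $S$ is finite and $x\log x$ is continuous on $[0,1]$,
$$\delta_N:=KL(m_N,m^*)\longrightarrow0.$$
For a distribution $Q$ on $\mathcal Y$, put $\ell_N(Q):=\frac1N\sum_i\log Q(U^{(i)})=\sum_Um_N(U)\log Q(U)$. By Lemma 4,
$$\ell_N(m_N)-\ell_N(Q)=KL(m_N,Q)\ge0.\tag{6}$$

**A.** We have
$$\ell_N(m^*)\;\le\;\frac1NLL_\Lambda(\theta^*\mid\boldsymbol U_N)\;\le\;\frac1NLL_\Lambda(\hat\theta_N\mid\boldsymbol U_N)\;\le\;\ell_N(m_N).\tag{7}$$
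The first inequality holds because $\lambda^*\in\Lambda$, the second because $\hat\theta_N$ is a maximizer, and the third by (6) applied to each $Q_{\hat\theta_N,\lambda}$. The outer terms are finite and differ by $\delta_N$. Hence $0\le G_N\le\delta_N\to0$.

**B.(i)** The first claim is part A with $\Lambda=\Lambda_{car}$. For the second, (1) shows that for both $\Lambda=\Lambda_{car}$ and $\Lambda=\{\lambda^*\}$,
$$LL_\Lambda(\theta\mid\boldsymbol U_N)=\sum_i\log P_\theta(U^{(i)})+\sup_{\lambda\in\Lambda}\sum_i\log\lambda_{U^{(i)}}.$$
The last term does not depend on $\theta$. It is finite, because all $\lambda_U\le1$ and $\lambda^*_U>0$ for $U\in S$. So $\hat\theta_N$ also maximizes $LL_{\{\lambda^*\}}$, and (7) holds with $\Lambda=\{\lambda^*\}$. Its third term is then $\ell_N(Q_{\hat\theta_N,\lambda^*})$, so that by (6)
$$KL(m_N,Q_{\hat\theta_N,\lambda^*})\le\delta_N.\tag{8}$$
Lemma 4 and $m_N\to m^*$ now give $Q_{\hat\theta_N,\lambda^*}\to m^*$. By (1), this says that $\lambda^*_UP_{\hat\theta_N}(U)\to\lambda^*_UP_{\theta^*}(U)$. For $U\in S$, division by $\lambda^*_U$ yields (3).

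**B.(ii)** By (3) and Assumption 2, every accumulation point of $(\hat\theta_N)$ in $\Theta$ solves (4), and so equals $\theta^*$. If there is none outside $\Theta$, then the sequence, being bounded by Assumption 1, converges to $\theta^*$. Conversely, a sequence converging to $\theta^*\in\Theta$ has no other accumulation point. $\blacksquare$

**Proof of Corollary 2** From $\log t\le t-1$ and the variance of a binomial proportion,
$$\mathbb E\,\delta_N\le\mathbb E\sum_{U\in S}\frac{(m_N(U)-m^*(U))^2}{m^*(U)}=\sum_{U\in S}\frac{1-m^*(U)}N=\frac{|S|-1}N.$$
The first claim follows because $0\le G_N\le\delta_N$. By Lemma 4 and (8), the vectors $\sqrt{m^*}$ and $\sqrt{Q_{\hat\theta_N,\lambda^*}}$ are both within Euclidean distance $\sqrt{\delta_N}$ of $\sqrt{m_N}$. Their squared distance is thus at most $4\delta_N$. By (1), it equals the sum in the second claim. $\blacksquare$

**Proof of Theorem 3** Write $m=m_N$ and $P=P_\theta$, so that $Q_{\theta,\lambda}=P\lambda$. The minimum in (5) is attained, since $KL$ is lower semicontinuous and the set of completions is compact. As $\ell_N(Q)=-H(m)-KL(m,Q)$, it suffices to show that
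$$\inf_{\lambda\in\Lambda_{sat}}KL(m,P\lambda)=\inf_cKL(mc,P).$$
We use the data processing inequality: $KL(pK,qK)\le KL(p,q)$ for all distributions $p,q$ and every stochastic matrix $K$ (Cover and Thomas, 2006).

Given $\lambda$, Bayes' rule provides a completion $c$ with $(P\lambda)(U)\,c_{U,w}=P(w)\lambda_{w,U}$. Where $(P\lambda)(U)=0$, let row $U$ of $c$ be any distribution on $U$. Summing over $U$ gives $P\lambda c=P$, and hence
$$KL(mc,P)=KL(mc,P\lambda c)\le KL(m,P\lambda).$$
Given $c$, Bayes' rule provides a mechanism $\lambda$ with $(mc)(w)\,\lambda_{w,U}=m(U)c_{U,w}$. Where $(mc)(w)=0$, set $\lambda_{w,\{w\}}=1$. Summing over $w$ gives $mc\lambda=m$, and hence
$$KL(m,P\lambda)=KL(mc\lambda,P\lambda)\le KL(mc,P).\qquad\blacksquare$$

## References

Hans Brøns and Niels Keiding. Consistency of maximum likelihood estimators in the finite case. Preprint No. 5, Institute of Mathematical Statistics, University of Copenhagen, 1971.

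Badr-Eddine Chérief-Abdellatif and Jeffrey Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach. *arXiv:2603.23449*, 2026.

Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

Arthur P. Dempster. Upper and lower probabilities induced by a multivalued mapping. *Annals of Mathematical Statistics*, 38:325–339, 1967.

Arthur P. Dempster, Nan M. Laird, and Donald B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Ser. B*, 39:1–38, 1977.

Richard D. Gill, Mark J. van der Laan, and James M. Robins. Coarsening at random: Characterizations, conjectures, counter-examples. In *First Seattle Symposium in Biostatistics: Survival Analysis*, pages 255–294. Springer, 1997.

Richard M. Golden, Steven S. Henley, Halbert White, and T. Michael Kashner. Consequences of model misspecification for maximum likelihood estimation with missing data. *Econometrics*, 7(3):37, 2019.

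Eitan Greenshtein and Ya'acov Ritov. Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. *arXiv:2607.07516*, 2026.

Daniel F. Heitjan and Donald B. Rubin. Ignorability and coarse data. *The Annals of Statistics*, 19(4):2244–2253, 1991.

Manfred Jaeger. Ignorability for categorical data. *The Annals of Statistics*, 33(4):1964–1981, 2005.

Manfred Jaeger. The AI&M procedure for learning from incomplete data. In *22nd Conference on Uncertainty in Artificial Intelligence*, pages 225–232, 2006.

Manfred Jaeger. The AIM and EM algorithms for learning from coarse data. *Journal of Machine Learning Research*, 23(62):1–55, 2022.

C. Radhakrishna Rao. Maximum likelihood estimation for the multinomial distribution. *Sankhyā*, 18:139–148, 1957.

C. Radhakrishna Rao. Maximum likelihood estimation for the multinomial distribution with infinite number of cells. *Sankhyā*, 20:211–218, 1958.

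C. Radhakrishna Rao. *Linear Statistical Inference and Its Applications*. Wiley, second edition, 1973.

Keiji Takai and Yutaka Kano. Asymptotic inference with incomplete data. *Communications in Statistics – Theory and Methods*, 42(17):3174–3190, 2013.

Yating Zou, Huimin Hu, Gitte Kremling, and Jeffrey Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach. *arXiv:2608.10113*, 2026.
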